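\documentclass{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Minimal Overparametrization and Large Steps for SGD]{Global Convergence of SGD for Shallow ReLU Networks: Minimal Overparametrization for Vector Outputs, and Large Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

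\begin{abstract}
Polaczyk and Cyranka proved that SGD with a small, unspecified step size trains a LeCun-initialized shallow ReLU network on $N$ sub-Gaussian inputs in $\RR^{d_0}$, with labels in $\RR^{d_2}$, once the width is $\tilde\Omega(N^{5/4}\sqrt{d_2})$. We lower this to $\Omega(N)+\tilde\Omega(\sqrt{d_2}\,(N^{3/4}+\sqrt{Nd_0}))$, and remove the term $N^{3/4}$ for inputs uniform on the sphere. For $d_0\le d_2\le\sqrt N/\log N$, the number of parameters is then within a constant factor of the least number that can represent the labels. We also show that at any width $\omega(N\sqrt{d_2})$ and any batch size $b$, SGD converges linearly to an exact global minimizer for all steps up to $(4-\zeta)/(b\cdot\text{width})$, where $\zeta>0$ is an arbitrary constant.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Mini-batch stochastic gradient descent (SGD) routinely drives the training loss of a ReLU neural network (NN) to zero, although that loss is neither convex nor differentiable. A theorem explaining this should say how many parameters are needed and how large the steps may be. Each question has a natural benchmark. Fitting $N$ labels in $\RR^{d_2}$ takes at least $Nd_2$ parameters, and even the linear regression solved by the last layer becomes unstable above a certain step size.

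For one hidden layer of width $d_1$ under the LeCun initialization, Nguyen~\cite{nguyen} proved convergence of gradient descent (GD) at width of order $N^2$. Polaczyk and Cyranka~\cite{pc} reached $\tilde\Omega(N^{5/4}\sqrt{d_2})$ for SGD with any batch size. They compare SGD with a differential inclusion (DI), which gives no bound on the step. For scalar outputs and inputs uniform on the sphere, a later theorem of Razborov~\cite{razborov} gives convergence of full-batch GD at nearly linear width, with steps below $1/(Nd_1^2)$.

These results stay polynomially far from both benchmarks. When they rely on the last layer, they all control the hidden features through the Lipschitz constant of the activation. This confines the analysis to a much smaller neighborhood of the initialization than is necessary.

\subsection{Main Contribution.}
We improve the main theorem of~\cite{pc} in two directions. First, we show that the hidden layer stays well conditioned on a polynomially larger ball, whose radius is optimal up to logarithms for uniform inputs. For a range of output dimensions this gives global convergence with the minimal order of parameters. Second, we analyze SGD directly, without a continuous-time limit and without a descent lemma, and obtain an explicit step size that reaches the stability bound of the last layer.

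\subsection{Informal statements.}
The inputs are i.i.d.\ sub-Gaussian vectors of norm $\sqrt{d_0}$, where $d_0\in[N^{\delta_0},N]$. The labels have norm $O(\sqrt{d_2})$ and are otherwise arbitrary. Both layers are trained from the LeCun initialization with the same step size. An event holds with high probability (WHP) if its probability tends to one as $N\to\infty$, and $\tilde\Omega$ hides logarithmic factors. Put
\[
\Gamma=d_0+\sqrt N\log N .
\]
If the characteristic function of the inputs decays, as it does for the uniform distribution on the sphere, one may instead take $\Gamma=d_0\log^4N$.

\begin{theorem}[Informal Theorem~\ref{T:width}]\label{T:inf1}
If $d_1\ge C\big(N+\sqrt{N\Gamma(d_2+\log N)}\big)$, then WHP SGD with any batch size and a small enough step reaches any prescribed loss at a linear rate.
\end{theorem}

\begin{theorem}[Informal Theorem~\ref{T:step}]\label{T:inf2}
If $d_1/(N\sqrt{d_2})\to\infty$, then for any fixed $\zeta>0$, any batch size $b$ and any step $\eta\le(4-\zeta)/(bd_1)$, WHP the SGD iterates converge to a global minimizer. The loss after $k$ steps is at most $d_1^2\exp(-c\eta bd_1k/N)$.
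\end{theorem}

Theorem~\ref{T:inf1} rests on the following statement, which does not involve any algorithm.

\begin{theorem}[Informal Theorem~\ref{T:ball}]\label{T:inf3}
If $d_1\ge CN$, then WHP the least singular value of the hidden layer is at least $c\sqrt{d_1}$ for all first-layer weights within distance $c\sqrt{d_1/\Gamma}$ of the initialization.
\end{theorem}

The Lipschitz bound gives only the radius $c\sqrt{d_1/N}$, and the statement is false at radius $\sqrt{d_1/d_0}$.

\subsection*{Number of Parameters.}
For $d_2\ge d_0$, a network of width below $N/2$ cannot represent generic labels (Remark~\ref{R:count}). Theorem~\ref{T:inf1} matches this up to a constant for $d_0\le d_2\le\sqrt N/\log N$, and, for uniform inputs, also for $d_0\le d_2\le N/(d_0\log^4N)$. Take for example an autoencoder with $d_0=d_2=\sqrt N/\log N$. The bound of~\cite{pc} is $\tilde\Omega(N^{3/2})$, the Lipschitz radius would give $\tilde\Omega(N^{5/4})$, and ours is $CN$. We know of no earlier result in which unmodified SGD, from a standard initialization of a ReLU NN, fits arbitrary bounded labels with the minimal order of parameters.

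\subsection*{Size of the Steps.}
With $b=1$ and $\eta=1/d_1$, Theorem~\ref{T:inf2} gives loss $\varepsilon$ after $O(N\log(d_1/\varepsilon))$ single-sample steps. About $N\log N$ such steps are needed merely to see every label. With the hidden layer frozen and $b=1$, the constant $4$ is the exact limit of convergence (Remark~\ref{R:stab}).

\subsection*{Limitations.}
For $d_2=1$ and the LeCun scaling, nearly linear width is already given by~\cite{razborov} for GD on uniform inputs. In that case the new content is Theorem~\ref{T:inf2}. We do not reach the width $N/d_0$ that the experiments in~\cite{oymak,pc} suggest for scalar outputs. The step in Theorem~\ref{T:inf1} is not explicit, and Theorem~\ref{T:inf2} needs more width than Theorem~\ref{T:inf1} when $d_2$ is large.

\begin{table}[ht]
\small\centering
\caption{Guarantees for shallow ReLU NN, without logarithmic factors. Rows marked $*$ are stated for $d_2=1$. All rows but the first use the LeCun scaling and train both layers.}
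\begin{tabular}{lcccc}
\toprule
\textbf{Work}&\textbf{Algorithm}&\textbf{Inputs}&\textbf{Width}&\textbf{Step}\\
\midrule
\cite{oymak}$^*$&layer 1 only&uniform&$N^4/d_0^3$&explicit\\
\cite{nguyen}$^*$&GD&sub-Gaussian&$N^2$&explicit\\
\cite{pc}&SGD&sub-Gaussian&$N^{5/4}\sqrt{d_2}$&not explicit\\
\cite{razborov}$^*$&GD&uniform&$N$&$1/(Nd_1^2)$\\
\midrule
Theorem~\ref{T:width}&SGD&sub-Gaussian&$N+\sqrt{d_2}\,(N^{3/4}+\sqrt{Nd_0})$&not explicit\\
Theorem~\ref{T:width}&SGD&uniform&$N+\sqrt{Nd_0d_2}$&not explicit\\
Theorem~\ref{T:step}&SGD&sub-Gaussian&$N\sqrt{d_2}$&$(4-\zeta)/(bd_1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Work.}
Montanari and Zhong~\cite{mz} showed that the tangent kernel at initialization is invertible with a nearly minimal number of parameters. Bombari, Amani and Mondelli~\cite{bam} obtained convergence of GD at this size for deep networks with smooth activations and a specially designed initialization. For nearly orthogonal inputs in very high dimension, logarithmic width suffices~\cite{dana}.

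The closest predecessor of Theorem~\ref{T:inf2} is due to Liu, Drusvyatskiy, Belkin, Davis and Ma~\cite{aiming}, who treat large steps for wide networks with smooth activations. As they do, we measure progress by the distance to a set of interpolating weights. The step size condition is the familiar one from interpolating least squares~\cite{sv,mbb}.

Several other ingredients are borrowed. The route through a DI is that of~\cite{pc}, which builds on~\cite{davis,bianchi}, and the set-valued field we use is conservative in the sense of~\cite{bp}. The path length bound is from~\cite{shortest}. Hermite expansions are combined with Gershgorin's theorem as in~\cite{oymak,nmm}. Norm bounds for all submatrices of the data, and lower bounds that survive the removal of some neurons, appear in~\cite{razborov}. We also use the small-ball method~\cite{km}, and Maurey's sampling argument in the form used for margin bounds in~\cite{sfbl}.

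\subsection{Organization of this paper}
Section~\ref{S:prelim} fixes notation. Section~\ref{S:dyn} gives a deterministic criterion for convergence of the DI, and Section~\ref{S:random} verifies it under random initialization. Section~\ref{S:sgd} contains both theorems on SGD, and Section~\ref{S:concl} lists open questions. The two longer proofs are in the appendices.

\section{Preliminaries}\label{S:prelim}

Let $X\in\RR^{N\times d_0}$ have nonzero rows $x_1,\dots,x_N$, where $N\ge2$, and let $Y\in\RR^{N\times d_2}$. For $\theta=(W,V)\in\RR^{d_0\times d_1}\times\RR^{d_1\times d_2}$ and $\phi(z)=\max(z,0)$, applied entrywise, put
\[
H=\phi(XW),\qquad R=HV-Y,\qquad \calL(\theta)=\tfrac12\|R\|_F^2 .
\]
We write $H_k,R_k$ for the values at $\theta_k$. The norm $\|\cdot\|$ is Euclidean, $\circ$ is the entrywise product, $H_{i:}$ is the $i$-th row of $H$, and $\sigma_{min}(H^T)=\min_{\|r\|=1}\|H^Tr\|$. Since $\phi$ is $1$-Lipschitz,
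\begin{equation}\label{eq:lip}
\|\phi(XW)-\phi(XW')\|_F\le\|X\|_{op}\|W-W'\|_F .
\end{equation}

Call $S\in[0,1]^{N\times d_1}$ an \emph{activation pattern} at $W$ if $S_{ij}=1$ whenever $(XW)_{ij}>0$ and $S_{ij}=0$ whenever $(XW)_{ij}<0$. Define
\[
\calD(\theta)=\big\{\,\big(X^T(S\circ(RV^T)),\;H^TR\big)\colon S\text{ is an activation pattern at }W\,\big\}.
\]
The map $\calD$ is locally bounded, has a closed graph and nonempty convex values, and equals $\{\nabla\calL\}$ almost everywhere. Hence it contains the Clarke subdifferential of $\calL$. We consider absolutely continuous solutions of
\begin{equation}\label{eq:DI}
\theta(0)=\theta_0,\qquad\dot\theta(t)\in-\calD(\theta(t))\quad\text{for a.e. }t .
\end{equation}
Local solutions exist, and bounded solutions extend to $[0,\infty)$, see~\cite[Chapter~2]{ac}. An absolutely continuous function has zero derivative almost everywhere on its zero set. Therefore $\dot H=S\circ(X\dot W)$ for a.e.\ $t$ and every activation pattern $S$, and every solution satisfies
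\begin{equation}\label{eq:chain}
\tfrac{d}{dt}\calL(\theta(t))=-\|\dot\theta(t)\|^2\quad\text{for a.e. }t .
\end{equation}

\section{Dynamics near a Well-Conditioned Initialization}\label{S:dyn}

The following path length argument, cf.~\cite{shortest}, reduces convergence to a property of the hidden layer on a ball.

\begin{proposition}\label{P:path}
Let $\alpha,\varrho>0$. Suppose that $\sigma_{min}(\phi(XW)^T)\ge\alpha$ whenever $\|W-W_0\|_F\le\varrho$, and that $\|R_0\|_F<\alpha\varrho$. Then every solution of~\eqref{eq:DI} satisfies, at all times,
\[
\|\theta(t)-\theta_0\|\le\|R_0\|_F/\alpha,\qquad\calL(\theta(t))\le\calL(\theta_0)e^{-2\alpha^2t}.
\]
\end{proposition}

\begin{proof}
While $\|\theta-\theta_0\|\le\varrho$ we have $\|\dot\theta\|\ge\|H^TR\|_F\ge\alpha\|R\|_F$. By~\eqref{eq:chain}, $\frac{d}{dt}\calL\le-2\alpha^2\calL$, and $\frac{d}{dt}\|R\|_F\le-\alpha\|\dot\theta\|$ as long as $R\ne0$. If $R$ reaches zero, the solution is constant from then on. So the length of the trajectory inside the ball is at most $\|R_0\|_F/\alpha<\varrho$, and the boundary is never reached.
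\end{proof}

\section{Convergence of the Trajectories under Random Initialization}\label{S:random}

We work in the setting of~\cite[Assumption~4.1]{pc}, with a slightly weaker condition on the labels. Fix $K\ge1$ and $\delta_0\in(0,1)$. Below, $c,C>0$ depend only on $K$ and $\delta_0$, unless stated otherwise, and may change from line to line.

\begin{assumption}\label{A:main}\hfill
\begin{enumerate}
\item $d_0\in[N^{\delta_0},N]$. The $x_i$ are i.i.d.\ copies of a vector $x$ with $\|x\|=\sqrt{d_0}$ and $\EE\exp(\ip{x}{e}^2/K^2)\le2$ for all unit vectors $e$.
\item The entries of $W_0$ and $V_0$ are $\mathcal N(0,\beta_w^2)$ and $\mathcal N(0,\beta_v^2)$ respectively, independent of each other and of $X$.
\item $\|Y\|_F\le K\beta_w\beta_v\sqrt{Nd_0d_1d_2}$. The labels may depend on $X$ and $\theta_0$.
\end{enumerate}
\end{assumption}

The LeCun scaling is $\beta_w^2=1/d_0$, $\beta_v^2=1/d_1$. The next assumption is optional.

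\begin{assumption}\label{A:fourier}
$|\EE e^{\mathrm i\ip{\xi}{x}}|\le N^{-3}$ whenever $\|\xi\|\ge\log^2N$.
\end{assumption}

\begin{remark}
The uniform distribution on the sphere satisfies Assumption~\ref{A:fourier} for large $N$. Indeed, form $p=\lfloor d_0/2\rfloor$ pairs of coordinates, and rotate $\xi$ so that it has norm $\|\xi\|/\sqrt p$ on each pair. Given the norms $\ell_1,\dots,\ell_p$ of the pairs of $x$, their angles are independent and uniform. The conditional characteristic function is thus $\prod_aJ_0(\ell_a\|\xi\|/\sqrt p)$, where the Bessel function obeys $|J_0(t)|\le e^{-c\min(t^2,1)}$. Writing $x$ as a normalized Gaussian vector shows that at least half of the $\ell_a$ exceed $1/2$ with probability at least $1-Ce^{-cd_0}$. Hence $|\EE e^{\mathrm i\ip{\xi}{x}}|\le Ce^{-c\min(\|\xi\|^2,d_0)}$.
\end{remark}

Put $\bar d_2=d_2+\log N$. Every statement involving $\Gamma$ holds with
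\begin{equation}\label{eq:Gamma}
\Gamma=d_0+\sqrt N\log N,\qquad\text{and, under Assumption~\ref{A:fourier}, also with}\qquad\Gamma=d_0\log^4N .
\end{equation}
The key estimate is the following. It is proved in Appendix~\ref{App:ball}.

\begin{theorem}\label{T:ball}
Under Assumption~\ref{A:main}, if $d_1\ge CN$, then WHP
\[
\sigma_{min}^2(\phi(XW)^T)\ge c\beta_w^2d_0d_1\qquad\text{for all $W$ with}\qquad\|W-W_0\|_F^2\le c\beta_w^2d_0d_1/\Gamma .
\]
\end{theorem}

\begin{remark}
No $\Gamma=o(d_0)$ is possible here. Let $u=x_1/\sqrt{d_0}$ and replace each column $w$ of $W_0$ by $w-\phi(\ip{w}{u})u$. This makes the first row of $H$ zero, and WHP the squared Frobenius norm of the change is at most $\beta_w^2d_1$.
\end{remark}

\begin{lemma}\label{L:init}
Under Assumption~\ref{A:main}, let $t=t(N)\to\infty$. Then WHP $\|X\|_{op}\le C\sqrt N$, $\|W_0\|_F^2\le2\beta_w^2d_0d_1$, and
\[
\|R_0\|_F^2\le C\beta_w^2\beta_v^2Nd_0d_1(d_2+t).
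\]
\end{lemma}

\begin{proof}
The first bound is in Lemma~\ref{L:data}, and the second is the law of large numbers. They give $\|H_0\|_F^2\le C\beta_w^2Nd_0d_1$. Given $H_0$, the quantity $\|H_0V_0\|_F$ is an $\|H_0\|_F$-Lipschitz function of $V_0$ with mean at most $\beta_v\sqrt{d_2}\|H_0\|_F$. By Gaussian concentration it is at most $\beta_v\|H_0\|_F(\sqrt{d_2}+\sqrt t)$ with probability at least $1-e^{-t/2}$. It remains to add the bound on $Y$.
\end{proof}

\begin{corollary}\label{C:flow}
Under Assumption~\ref{A:main}, suppose that
\begin{equation}\label{eq:width}
d_1\ge C\max\Big(N,\;\frac{\bar d_2N\Gamma\beta_v^2}{d_0\beta_w^2}\Big).
\end{equation}
Then WHP all solutions of~\eqref{eq:DI} stay in one ball around $\theta_0$, extend to $[0,\infty)$, and satisfy
\[
\calL(\theta(t))\le\calL(\theta_0)\exp(-c\beta_w^2d_0d_1t).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{T:ball} provides $\alpha$ and $\varrho$ with $\alpha^2\varrho^2=c^2\beta_w^4d_0^2d_1^2/\Gamma$. By~\eqref{eq:width} and Lemma~\ref{L:init} with $t=\log N$, this exceeds $\|R_0\|_F^2$. Apply Proposition~\ref{P:path}.
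\end{proof}

\section{Convergence of SGD with Small and with Large Steps}\label{S:sgd}

Fix a batch size $b\in\{1,\dots,N\}$ and a step $\eta>0$. Let $P_0,P_1,\dots$ be the coordinate projections of $\RR^N$ onto i.i.d.\ uniformly random $b$-element sets, independent of $(X,Y,\theta_0)$. An \emph{SGD sequence} is given by
\begin{equation}\label{eq:sgd}
W_{k+1}=W_k-\eta X^T\big(S_k\circ(P_kR_kV_k^T)\big),\qquad V_{k+1}=V_k-\eta H_k^TP_kR_k ,
\end{equation}
where $S_k$ is an activation pattern at $W_k$, chosen measurably from the past and $P_k$. This covers every choice of Clarke subgradients of the batch loss, as used in~\cite{pc}. Put $\gamma=\eta b/N$. Averaging the $i$-th row of $S_k$ over the batches that contain $i$, for each $i$, gives another activation pattern. Hence
\begin{equation}\label{eq:drift}
\EE[\theta_{k+1}-\theta_k\mid\mathcal F_k]\in-\gamma\calD(\theta_k),
\end{equation}
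where $\mathcal F_k$ is generated by $X,Y,\theta_0,P_0,\dots,P_{k-1}$.

\begin{theorem}\label{T:width}
Under Assumption~\ref{A:main} and~\eqref{eq:width}, the following holds WHP over $(X,Y,\theta_0)$. For every $b$ and all $\varepsilon,\delta>0$ there is $\eta_0>0$ such that every SGD sequence with $\eta\le\eta_0$ satisfies
\[
\calL(\theta_{k^*})<\varepsilon\qquad\text{for}\qquad k^*=\Big\lceil\frac{N}{\eta b}\cdot\frac{\log\max(1,2\calL(\theta_0)/\varepsilon)}{c\beta_w^2d_0d_1}\Big\rceil
\]
with probability at least $1-\delta$ over the batches.
\end{theorem}

\begin{remark}
For $\beta_v^2=d_1^{-\rho}$, condition~\eqref{eq:width} reads
\[
d_1\ge C\max\Big(N,\Big[\frac{\bar d_2N\Gamma}{d_0\beta_w^2}\Big]^{1/(1+\rho)}\Big).
\]
Up to constants and logarithms, \cite[Theorem~5.1]{pc} has the same formula with $N^{3/2}$ in place of $\Gamma$. The ratio of learning rates in~\cite{razborov} corresponds to $\beta_w^2/\beta_v^2$. Unless $d_1\gg(N/d_0)^4$, that theorem needs this ratio to exceed $N/d_0$. For the same uniform inputs and $d_2=1$, we obtain nearly linear width as soon as the ratio is at least $1$.
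\end{remark}

\begin{remark}\label{R:count}
The map $\theta\mapsto\phi(XW)V$ is locally Lipschitz, so its image in $\RR^{N\times d_2}$ is a null set if $d_1(d_0+d_2)<Nd_2$. For $d_2\ge d_0$, fitting generic labels therefore requires $d_1\ge N/2$, whatever the algorithm. Under the LeCun scaling, \eqref{eq:width} holds with $d_1=O(N)$ whenever $\bar d_2\Gamma=O(N)$.
\end{remark}

To state the result on large steps, define
\[
\Lambda_b(H)=\frac{N-b}{N-1}\max_i\|H_{i:}\|^2+\frac{b-1}{N-1}\|H\|_{op}^2 .
\]

\begin{theorem}\label{T:step}
Under Assumption~\ref{A:main} with the LeCun scaling, let $d_1/(N\sqrt{d_2})\to\infty$ and fix $\zeta\in(0,1/2)$. Take any $b$ and any $\eta\le(2-2\zeta)/\Lambda_b(H_0)$. Then WHP, over the data, the initialization and the batches, the SGD sequence converges to a point of zero loss, and
\[
\calL(\theta_k)\le d_1^2\exp(-c\eta bd_1k/N)\qquad\text{for all }k\ge0,
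\]
where $c$ depends also on $\zeta$. The condition on $\eta$ holds WHP if $\eta\le(4-5\zeta)/(bd_1)$.
\end{theorem}

\begin{remark}\label{R:stab}
Suppose that the hidden layer is frozen. For $b=N$, the classical stability limit is exactly $2/\Lambda_N(H_0)$. For $b=1$, a step on sample $i$ changes the squared distance to any interpolating $V$ by $\eta(\eta\|H_{i:}\|^2-2)\|R_{i:}\|^2$. WHP all rows of $H_0$ have squared norm $(\frac12+o(1))d_1$, so this distance never decreases if $\eta\ge(4+\zeta)/d_1$.
\end{remark}

Theorem~\ref{T:step} follows from a result for arbitrary data and initial weights, proved in Appendix~\ref{App:sgd}.

\begin{theorem}\label{T:det}
For every $\zeta\in(0,1/2)$ there is $c_\zeta\in(0,1/4]$ with the following property. Let $X,Y,\theta_0$ be fixed, let $\alpha=\sigma_{min}(H_0^T)>0$, and put $\nu=c_\zeta\alpha/\|X\|_{op}$. Suppose that
\[
\|V_0\|_{op}\le\nu,\qquad\|R_0\|_F\le\alpha\nu,\qquad\eta\Lambda_b(H_0)\le2-2\zeta .
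\]
Then, with probability at least $1-C\|R_0\|_F/(\alpha\nu)$, where $C$ is absolute, the SGD sequence converges and
\[
\calL(\theta_k)\le8\nu^2\|H_0\|_{op}^2\exp\big(-\zeta\gamma\alpha^2k/2560\big)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:width}]
Fix $(X,Y,\theta_0)$ for which Corollary~\ref{C:flow} holds, and let $\varrho$ be the radius of the ball there. Put $T=\log\max(1,2\calL(\theta_0)/\varepsilon)/(c\beta_w^2d_0d_1)$. Every solution of~\eqref{eq:DI} has loss at most $\varepsilon/2$ at time $T$, and $k^*=\lceil T/\gamma\rceil$. Let $\tau$ be the first $k$ with $\|\theta_k-\theta_0\|>\varrho+1$.

By~\eqref{eq:drift}, $\theta_{k+1}=\theta_k-\gamma G_k+\xi_k$ with $G_k\in\calD(\theta_k)$ and martingale differences $\xi_k$. For $k<\tau$ we have $\|G_k\|=O(1)$ and $\|\xi_k\|=O(\eta)$ as $\eta\to0$, uniformly over SGD sequences. By Doob's inequality, the event
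\[
\max_{k\le k^*\wedge\tau}\Big\|\sum_{l<k}\xi_l\Big\|\le\eta^{1/3}
\]
has probability $1-O(\eta^{1/3})$. We claim that for small $\eta$ it implies $\tau>k^*$ and $\calL(\theta_{k^*})<\varepsilon$.

Otherwise there are steps $\eta\to0$ and realizations in this event that violate the claim. The curves $t\mapsto\theta_0-\int_0^tG_{\lfloor s/\gamma\rfloor}\,ds$, defined for $t\le\gamma(k^*\wedge\tau)$, are uniformly Lipschitz and lie within $o(1)$ of $\theta_{\lfloor t/\gamma\rfloor}$. Along a subsequence, their final times tend to some $t_\infty\le T$ and the curves converge uniformly. Since $\calD$ is locally bounded, with closed graph and convex values, the limit solves~\eqref{eq:DI} on $[0,t_\infty]$, by the convergence theorem in~\cite[Section~1.4]{ac}. Either it ends at distance at least $\varrho+1$ from $\theta_0$, or $t_\infty=T$ and its final loss is at least $\varepsilon$. Both are impossible.
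\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:step}]
Let $t=d_1/(N\sqrt{d_2})$. By Theorem~\ref{T:ball} and Lemma~\ref{L:init}, WHP $\alpha^2\ge cd_1$, $\nu\ge c\sqrt{d_1/N}$ and $\|R_0\|_F\le C\sqrt{tNd_2}$. The standard bound for Gaussian matrices gives $\|V_0\|_{op}\le C(1+\sqrt{d_2/d_1})$ WHP. Thus
\[
\frac{\|R_0\|_F}{\alpha\nu}\le\frac{C}{\sqrt t}\to0,\qquad\frac{\|V_0\|_{op}}{\nu}\le C\Big(\sqrt{\frac N{d_1}}+\frac{\sqrt{Nd_2}}{d_1}\Big)\to0,
\]
and Theorem~\ref{T:det} applies.

By Bernstein's inequality and a union bound, WHP all rows of $H_0$ have squared norm $(\frac12+o(1))d_1$. In particular $\alpha^2\le d_1$. By~\eqref{eq:lip}, $8\nu^2\|H_0\|_{op}^2\le8c_\zeta^2\alpha^2\|W_0\|_F^2\le d_1^2$, which gives the bound on the loss. Finally, $\|H\|_{op}^2\le N\max_i\|H_{i:}\|^2$ implies $\Lambda_b(H)\le b\max_i\|H_{i:}\|^2$, which gives the last claim.
\end{proof}

\section{Conclusions and Future Work}\label{S:concl}

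For a polynomial range of output dimensions, the width at which SGD fits all bounded labels is of the same order as the width needed to represent them. For scalar outputs and barely superlinear width, logarithmically many passes over the data suffice.

Three questions remain. Can the steps of Theorem~\ref{T:step} be used at the widths of Theorem~\ref{T:width}? Is the term $\sqrt N\log N$ in~\eqref{eq:Gamma} needed for discrete input distributions? Which labels can SGD fit at width $\tilde O(Nd_2/d_0)$ when $d_2\ll d_0$? In the last regime $H$ has rank below $N$, so a proof would have to use the first layer.

\appendix

\section{Proof of Theorem~\ref{T:ball}}\label{App:ball}

Throughout, $N$ is large. Put $u_i=x_i/\sqrt{d_0}$. For $r\in\RR^N$ and $g\in\RR^{d_0}$ let
\[
F_r(g)=\sum_ir_i\phi(\ip{u_i}{g}),
\]
and let $\|F_r\|_p$ be its $L^p$ norm for the standard Gaussian measure. The columns of $W_0$ are $\beta_wg_j$ with independent standard Gaussian vectors $g_j$. If the columns of $W$ are $\beta_w(g_j+\delta_j)$, then
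\begin{equation}\label{eq:HF}
\|\phi(XW)^Tr\|^2=\beta_w^2d_0\sum_jF_r(g_j+\delta_j)^2 .
\end{equation}
We show that $|F_r(g_j)|$ is comparable to $\|F_r\|_2$ for a fixed fraction of the neurons, and that moving $g_j$ changes it by much less. It is essential to compare this change with $\|F_r\|_2$, which may be far larger than $\|r\|$.

\begin{lemma}\label{L:data}
There is $C_0$ such that WHP:
\begin{enumerate}
\item[(a)] $\|X\|_{op}\le C\sqrt N$, and $|\ip{u_i}{u_{i'}}|\le d_0^{-1/4}$ for $i\ne i'$;
\item[(b)] for all $\kappa>0$, all $\|\delta\|\le\kappa$ and all $s\ge\kappa\sqrt{2C_0\log N/d_0}$,
\[
\sum_i\ip{u_i}{\delta}^2\one_{|\ip{u_i}{\delta}|>s}\le2C_0\kappa^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on $x_{i'}$ gives $\PP(|\ip{u_i}{u_{i'}}|>d_0^{-1/4})\le2e^{-\sqrt{d_0}/K^2}$, and we take a union bound.

Let $X_I$ consist of the rows indexed by a nonempty set $I$. For a unit vector $e$ we have $\EE\exp(\|X_Ie\|^2/K^2)\le2^{|I|}$. Markov's inequality and a $\frac12$-net of size $5^{d_0}$ give $\|X_I\|_{op}^2\le C(d_0+|I|+t)$ with probability at least $1-e^{-t}$. Taking all rows and $t=N$ completes (a). Taking $t=3|I|\log N$ and a union bound shows that WHP $\|X_I\|_{op}^2\le C_0(d_0+|I|\log N)$ for all $I$.

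Let $\Sigma$ be the sum in (b) and let $I$ index its nonzero terms. Then
\[
\Sigma\le C_0\kappa^2(1+|I|\log N/d_0)\le C_0\kappa^2+|I|s^2/2\le C_0\kappa^2+\Sigma/2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{L:hermite}
There is $c_0>0$ such that, if Lemma~\ref{L:data}(a) holds, then for all $r$:
\begin{enumerate}
\item[(a)] $\|r\|\le C\|F_r\|_2$;
\item[(b)] $\PP_g(|F_r(g)|\ge2c_0\|F_r\|_2)\ge8c_0$;
\item[(c)] if $f(z)-z/2$ is even, $l\ge1$, and the weak derivative $f^{(l)}$ is bounded, then
\[
\EE_g\Big\|\nabla^l\sum_ir_if(\ip{u_i}{g})\Big\|_F^2\le C\|f^{(l)}\|_\infty^2\|F_r\|_2^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_p=\|\sum_ir_iu_i^{\otimes p}\|_F^2=\sum_{i,i'}r_ir_{i'}\ip{u_i}{u_{i'}}^p$. Let $\mu_p$ be the coefficients of $\phi$ in the orthonormal Hermite basis. Then $\sum_p\mu_p^2=\frac12$, and $\mu_p\ne0$ if $p=1$ or $p$ is even, see~\cite[Appendix~C]{pc}. The component of $F_r$ of degree $p$ has squared norm $\mu_p^2Q_p$.

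Fix an even $k\ge8/\delta_0$, so that $Nd_0^{-k/4}\le\frac12$. By Gershgorin's theorem, $\frac12\|r\|^2\le Q_p\le\frac32\|r\|^2$ for all $p\ge k$. Let $\Pi$ be the projection of $F_r$ onto the polynomials of degree at most $k$. Then
\[
\tfrac12\mu_k^2\|r\|^2\le\|\Pi\|_2^2\le\|F_r\|_2^2\le\|\Pi\|_2^2+\tfrac34\|r\|^2\le C\|\Pi\|_2^2 ,
\]
which proves (a).

By H\"older's inequality and Gaussian hypercontractivity,
\[
\|\Pi\|_2^2=\EE_g[F_r\Pi]\le\|F_r\|_{4/3}\|\Pi\|_4\le3^{k/2}\|F_r\|_{4/3}\|\Pi\|_2 .
\]
So $\|F_r\|_2\le C\|F_r\|_{4/3}$. Normalizing $\|F_r\|_2=1$, we obtain $c\le\EE_g|F_r|^{4/3}\le t^{4/3}+\PP_g(|F_r|\ge t)^{1/3}$ for every $t>0$. This proves (b).

The left side of (c) equals $\sum_pb_p^2Q_{p+l}$, where $b_p$ are the Hermite coefficients of $f^{(l)}$. By parity, $b_p=0$ unless $p+l$ is even or equals $1$. For these indices $Q_{p+l}\le C\|F_r\|_2^2$: if $p+l<k$ because $\mu_{p+l}\ne0$, and otherwise by (a). Finally, $\sum_pb_p^2\le\|f^{(l)}\|_\infty^2$.
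\end{proof}

The next lemma bounds the oscillation of $F_r$ near the initial neurons.

\begin{lemma}\label{L:osc}
Fix $\epsilon\in(0,1)$, put $\kappa=\epsilon\sqrt{d_0/\Gamma}$, and let $N\le m\le N^2$. There are positive semidefinite quadratic forms $q_g$ on $\RR^N$, determined by $X$ and $g$, such that WHP, for all $r$ and all $j\le m$,
\[
\sup_{\|\delta\|\le\kappa}|F_r(g_j+\delta)-F_r(g_j)|\le\sqrt{q_{g_j}(r)}+e_j(r),
\]
where $e_j(r)\ge0$ and
\[
\EE_g\sqrt{q_g(r)}\le C\epsilon\|F_r\|_2,\qquad\frac1m\sum_{j\le m}e_j(r)\le C\epsilon\|r\| .
\]
The constant $C$ does not depend on $\epsilon$.
\end{lemma}

\begin{proof}
We may assume the conclusions of Lemma~\ref{L:data}. Note that $\kappa\le\epsilon$. Put $s=C_1\kappa\sqrt{\log N/d_0}$, where $C_1^2=\max(2C_0,3K^2)$.

\smallskip
\emph{Case 1: $\Gamma=d_0+\sqrt N\log N$.} For real $z,v$,
\[
|\phi(z+v)-\phi(z)-v\one_{z>0}|\le|v|\one_{|z|\le|v|}\le s\one_{|z|\le s}+|v|\one_{|v|>s}.
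\]
Let $I(g)=\{i\colon|\ip{u_i}{g}|\le s\}$. By Lemma~\ref{L:data}(b), for $\|\delta\|\le\kappa$,
\[
|F_r(g+\delta)-F_r(g)|\le\kappa\|\nabla F_r(g)\|+s\sum_{i\in I(g)}|r_i|+C\kappa\|r\| .
\]
So we may take $e_j(r)=C\kappa\|r\|$ and
\[
q_g(r)=2\kappa^2\|\nabla F_r(g)\|^2+2s^2|I(g)|\sum_{i\in I(g)}r_i^2 .
\]
Each index lies in $I(g)$ with probability at most $s$. The Cauchy--Schwarz inequality and Lemma~\ref{L:hermite}(c) give $\EE_g\sqrt{q_g(r)}\le C\kappa\|F_r\|_2+s^2\sqrt{2N}\|r\|$. Since $s^2\sqrt N\le C_1^2\epsilon^2$, Lemma~\ref{L:hermite}(a) finishes this case.

\smallskip
\emph{Case 2: Assumption~\ref{A:fourier} holds and $\Gamma=d_0\log^4N$.} Put $L=\log^2N$, so that $\kappa=\epsilon/L$. Using the identity $\phi(z)=\frac z2+\frac1\pi\int_0^\infty(1-\cos\lambda z)\lambda^{-2}d\lambda$, write $\phi=f-\psi$ with
\[
f(z)=\frac z2+\frac1{\pi L}+\frac1\pi\int_0^L\frac{1-\cos\lambda z}{\lambda^2}\,d\lambda,\qquad\psi(z)=\frac1\pi\int_L^\infty\frac{\cos\lambda z}{\lambda^2}\,d\lambda .
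\]
The function $f$ is entire, and $|f^{(l)}|\le2L^{l-1}$ on $\RR$ for $l\ge1$. For $l=1$ this uses the bound $2$ on the sine integral. In particular, $\psi$ is $3$-Lipschitz.

\emph{Step 1: low frequencies.} Let $F^0_r(g)=\sum_ir_if(\ip{u_i}{g})$. By Taylor expansion and the Cauchy--Schwarz inequality, for $\|\delta\|\le\kappa$,
\[
|F^0_r(g+\delta)-F^0_r(g)|^2\le q_g(r):=2\sum_{l\ge1}\frac{\kappa^{2l}}{l!}\|\nabla^lF^0_r(g)\|_F^2 .
\]
Lemma~\ref{L:hermite}(c) and $\kappa L\le1$ give $\EE_gq_g(r)\le C\kappa^2\|F_r\|_2^2$.

\emph{Step 2: reduction of the high frequencies to a finite class.} With $u=x/\sqrt{d_0}$, put
\[
a_{j,\delta}(x)=\psi(\ip{u}{g_j+\delta})-\psi(\ip{u}{g_j}),\qquad e_j(r)=\sup_{\|\delta\|\le\kappa}\Big|\sum_ir_ia_{j,\delta}(x_i)\Big| .
\]
Let $\bar a_{j,\delta}$ be $a_{j,\delta}$ clipped to $[-B,B]$, where $B=3s$. Then
\begin{equation}\label{eq:clip}
|a_{j,\delta}(x)-\bar a_{j,\delta}(x)|\le3|\ip{u}{\delta}|\one_{|\ip{u}{\delta}|>s}.
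\end{equation}
Let $\mathcal M$ be a $(\kappa/N)$-net of the ball $\|\delta\|\le\kappa$, of size at most $(3N)^{d_0}$. Restricting $\delta$ to $\mathcal M$ and clipping changes $e_j(r)$ by at most $C\kappa\|r\|$, by~\eqref{eq:clip} and Lemma~\ref{L:data}(b). Hence
\begin{equation}\label{eq:dual}
\frac1m\sum_je_j(r)\le C\kappa\|r\|+\|r\|\max_{h\in\mathcal H}\Big(\sum_ih(x_i)^2\Big)^{1/2},
\end{equation}
where $\mathcal H$ consists of all functions $\frac1m\sum_j\pm\bar a_{j,\delta_j}$ with $\delta_j\in\mathcal M$. Call the functions $\pm\bar a_{j,\delta}$ with $\delta\in\mathcal M$ \emph{atoms}. There are at most $\exp(Cd_0\log N)$ of them.

\emph{Step 3: every $h\in\mathcal H$ is small on a fresh input.} WHP every matrix $(g_j,g_{j'})$ with $j\ne j'$ has least singular value at least $0.9\sqrt{d_0}$. Condition on such $g_1,\dots,g_m$, which are independent of $X$. If $\|g-g_j\|\le1$, $\|g'-g_{j'}\|\le1$ and $\lambda,\lambda'\ge L$, then $\|\lambda g\pm\lambda'g'\|\ge L\sqrt{d_0}$. Expanding the product of cosines and using Assumption~\ref{A:fourier}, we get
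\[
\big|\EE_x\big[\psi(\ip{u}{g})\psi(\ip{u}{g'})\big]\big|\le N^{-3}.
\]
Thus $|\EE_x[a_{j,\delta}a_{j',\delta'}]|\le4N^{-3}$ for $j\ne j'$. Moreover $\EE_xa_{j,\delta}^2\le C\kappa^2/d_0\le CB^2$. By~\eqref{eq:clip} and the choice of $C_1$, $\EE_x(a_{j,\delta}-\bar a_{j,\delta})^2\le18N^{-3}$. Since $m\ge N$ and $B^2\ge N^{-2}$, it follows that
\begin{equation}\label{eq:pop}
\EE_xh(x)^2\le CB^2/N\qquad\text{for all }h\in\mathcal H .
\end{equation}

\emph{Step 4: every $h\in\mathcal H$ is small on the sample.} Consider the levels $t=2^{-l}B$ with $1\le l\le\lceil\log_2N\rceil$, and put $M_t=\lceil100(B/t)^2\log N\rceil$. A binomial variable exceeds twice its mean by $y$ with probability at most $e^{-y}$. By a union bound, WHP for every level $t$ and every average $\tilde h$ of $M_t$ atoms,
\begin{equation}\label{eq:count}
\#\{i\colon|\tilde h(x_i)|>t/2\}\le2N\,\PP_x(|\tilde h(x)|>t/2)+CM_td_0\log N .
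\end{equation}
Given $h\in\mathcal H$ and $t$, let $\tilde h$ be the average of $M_t$ independent uniform draws from the $m$ atoms of $h$. By Hoeffding's inequality, at any fixed point $|\tilde h-h|>t/4$ has probability at most $N^{-2}$. So some realization satisfies $|\tilde h-h|\le t/4$ at all $x_i$, and also outside a set of $\PP_x$-measure at most $1/N$. Applying~\eqref{eq:count} to it, and then Chebyshev's inequality with~\eqref{eq:pop}, gives
\[
\#\{i\colon|h(x_i)|>t\}\le2N\Big(\frac{16\,\EE_xh^2}{t^2}+\frac1N\Big)+CM_td_0\log N\le C\frac{B^2}{t^2}d_0\log^2N .
\]
Since $|h|\le B$, summing over the levels yields
\[
\sum_ih(x_i)^2\le\frac{B^2}{N}+\sum_t4t^2\,\#\{i\colon|h(x_i)|>t\}\le CB^2d_0\log^3N\le C\kappa^2\log^4N=C\epsilon^2 .
\]
Together with~\eqref{eq:dual}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:ball}]
We first treat a group of $m=C_2N$ neurons, where $C_2$ is a large integer constant. Let $\epsilon$ be a small constant and take $\kappa,q_g,e_j$ from Lemma~\ref{L:osc}. For $r\in\RR^N$ put
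\[
E_r=\{g\colon F_r(g)^2-4q_g(r)\ge c_0^2\}.
\]
On $E_r$ we have $|F_r(g)|-\sqrt{q_g(r)}\ge c_0/2$.

Suppose that $\|F_r\|_2=1$. By Markov's inequality, $\PP_g(\sqrt{q_g(r)}>c_0/2)\le4c_0$ for small $\epsilon$. With Lemma~\ref{L:hermite}(b) this gives $\PP_g(E_r)\ge4c_0$.

Condition on $X$. For each $g$, membership in $E_r$ is a single quadratic inequality in $r\in\RR^N$. By Warren's theorem~\cite{warren}, any $n\ge N$ such inequalities have at most $(Cn/N)^N$ joint outcomes. So the class $\{E_r\}$ has VC dimension at most $CN$. The expected uniform deviation of its empirical frequencies over $g_1,\dots,g_m$ is therefore at most $C\sqrt{N/m}$, see~\cite[Theorem~8.3.23]{hdp}. For large $C_2$, the bounded differences inequality shows that WHP every $E_r$ with $\|F_r\|_2=1$ contains at least $3c_0m$ of the $g_j$.

Now let $\|F_r\|_2=1$ and $\sum_{j\le m}\|\delta_j\|^2\le c_0m\kappa^2$. At most $c_0m$ indices have $\|\delta_j\|>\kappa$. Since $\|r\|\le C$, for small $\epsilon$ at most $c_0m$ indices have $e_j(r)>c_0/4$. This leaves at least $c_0m$ indices with $|F_r(g_j+\delta_j)|\ge c_0/4$. By homogeneity and Lemma~\ref{L:hermite}(a), WHP
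\begin{equation}\label{eq:group}
\sum_{j\le m}F_r(g_j+\delta_j)^2\ge cm\|r\|^2\qquad\text{for all $r$, whenever }\sum_{j\le m}\|\delta_j\|^2\le c_0m\kappa^2 .
\end{equation}

For general $d_1\ge m$, form $J=\lfloor d_1/m\rfloor\ge d_1/(2m)$ disjoint groups of $m$ neurons. Each group fails~\eqref{eq:group} with the same probability $o(1)$. By Markov's inequality, WHP at least $3J/4$ groups satisfy it. If
\[
\|W-W_0\|_F^2\le\tfrac14c_0\beta_w^2d_1\kappa^2=\tfrac14c_0\epsilon^2\beta_w^2d_0d_1/\Gamma,
\]
then at most $J/2$ groups violate the condition on the $\delta_j$ in~\eqref{eq:group}. Summing~\eqref{eq:group} over the remaining groups, of which there are at least $J/4$, and using~\eqref{eq:HF} proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{T:det}}\label{App:sgd}

A large step may increase the loss, even in expectation. We therefore track the distance from $V_k$ to the last layers that interpolate with the current features, and show that it contracts over windows of fixed length. Put $M=1280/\zeta$. The constant $c_\zeta$ is taken small enough for the finitely many inequalities below.

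\smallskip
\emph{Step 1: estimates before the exit time.} Let $\tau$ be the first $k$ with $\|\theta_k-\theta_0\|>\nu$, and let $k<\tau$. By~\eqref{eq:lip}, $\|H_k-H_0\|_F\le c_\zeta\alpha$. The function $\sqrt{\Lambda_b}$ is a norm bounded by $\|\cdot\|_{op}$, and $\Lambda_b(H_0)\ge\alpha^2$. Hence
\[
\sigma_{min}(H_k^T)\ge\alpha/2,\qquad\eta\Lambda_b(H_k)\le2-\zeta,\qquad\gamma\le\eta\le2/\alpha^2 .
\]
Let $V_k^*$ be the Frobenius projection of $V_k$ onto $\{V\colon H_kV=Y\}$, and put $\Psi_k=\|V_k-V_k^*\|_F^2$. For $k\ge\tau$ put $\Psi_k=0$. For $k<\tau$ and any matrix $U$,
\begin{equation}\label{eq:Psi}
\sqrt{\Psi_k}\le\|V_k-U\|_F+\tfrac2\alpha\|H_kU-Y\|_F .
\end{equation}
We have $\sqrt{\Psi_0}\le\|R_0\|_F/\alpha\le\nu$, so $\|V_0^*\|_{op}\le2\nu$. Taking $U=V_0^*$ gives $\sqrt{\Psi_k}\le2\nu+4c_\zeta\nu\le3\nu$. Thus $\|V_k\|_{op}\le2\nu$ and $\|V_k^*\|_{op}\le5\nu$ for $k<\tau$.

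\smallskip
\emph{Step 2: one window.} Let $T=\lceil M/(\gamma\alpha^2)\rceil$, so that $M\le\gamma\alpha^2T\le2M$. Fix $s$ and work on the event $s<\tau$. Write $\EE_s=\EE[\,\cdot\mid\mathcal F_s]$ and define
\[
D_k=\|V_k-V_s^*\|_F^2,\qquad Z=\gamma\,\EE_s\sum_{k=s}^{s+T-1}\one_{k<\tau}\|R_k\|_F^2,\qquad\Delta=\max_{s\le k\le s+T}\|W_{k\wedge\tau}-W_s\|_F .
\]
The quantity $Z$ is finite, since the iterates are bounded before $\tau$.

Let $k<\tau$. By~\eqref{eq:sgd} and~\eqref{eq:drift}, the increment $W_{k+1}-W_k$ has conditional mean of norm at most $2\gamma c_\zeta\alpha\|R_k\|_F$. Its conditional second moment is at most $4\eta\gamma c_\zeta^2\alpha^2\|R_k\|_F^2$. Applying the Cauchy--Schwarz inequality to the means and Doob's inequality to the centered increments gives
\begin{equation}\label{eq:Delta}
\EE_s\Delta^2\le8c_\zeta^2\alpha^2(\gamma T+4\eta)Z\le48Mc_\zeta^2Z .
\end{equation}

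For the second layer, the probabilities that one or two given samples lie in the batch yield
\[
\EE\|H^TP_kR\|_F^2=\frac bN\Big(\frac{N-b}{N-1}\sum_i\|H_{i:}\|^2\|R_{i:}\|^2+\frac{b-1}{N-1}\|H^TR\|_F^2\Big)\le\frac bN\Lambda_b(H)\|R\|_F^2
\]
for fixed $H,R$. For $s\le k\le s+T$ with $k<\tau$, put $E_k=(H_k-H_s)V_s^*$. Then $H_k(V_k-V_s^*)=R_k-E_k$, and $\|E_k\|_F\le5c_\zeta\alpha\Delta$ by~\eqref{eq:lip}. Consequently
\begin{align}
\EE_kD_{k+1}&\le D_k-2\gamma\ip{R_k}{R_k-E_k}+(2-\zeta)\gamma\|R_k\|_F^2\notag\\
&\le D_k-\tfrac\zeta2\gamma\|R_k\|_F^2+\tfrac2\zeta\gamma\|E_k\|_F^2 .\label{eq:fejer}
\end{align}
By~\eqref{eq:Delta}, the last term, summed over the window, has expectation at most $4800M^2c_\zeta^4Z/\zeta\le\zeta Z/4$. Since $D_s=\Psi_s$, summing~\eqref{eq:fejer} gives $\zeta Z/2\le\Psi_s+\zeta Z/4$. Using~\eqref{eq:Delta} and optional stopping in~\eqref{eq:fejer}, we conclude that
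\begin{equation}\label{eq:window}
Z\le4\Psi_s/\zeta,\qquad\EE_s\Delta^2\le\Psi_s,\qquad\EE_sD_\sigma\le2\Psi_s
\end{equation}
for every stopping time $\sigma$ with $s\le\sigma\le(s+T)\wedge\tau$. Moreover, \eqref{eq:Psi} with $U=V_s^*$ gives
\begin{equation}\label{eq:PsiD}
\Psi_k\le2D_{k\wedge\tau}+200c_\zeta^2\Delta^2\le2D_{k\wedge\tau}+\Delta^2\qquad\text{for }s\le k\le s+T .
\end{equation}

\smallskip
\emph{Step 3: contraction.} By~\eqref{eq:window} and~\eqref{eq:PsiD}, $\EE_s\Psi_k\le5\Psi_s$ whenever $s\le k\le s+T$. This is also true, trivially, on the event $s\ge\tau$. Use it with each $k\in[s,s+T)$ as the starting time, and then apply~\eqref{eq:Psi} with $U=V_k$:
\[
\EE_s\Psi_{s+T}\le5\,\EE_s\Psi_k\le20\alpha^{-2}\,\EE_s\big[\one_{k<\tau}\|R_k\|_F^2\big].
\]
Averaging over $k$ gives
\[
\EE_s\Psi_{s+T}\le\frac{20Z}{\gamma\alpha^2T}\le\frac{80\Psi_s}{\zeta M}=\frac{\Psi_s}{16}.
\]
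Hence $\EE\Psi_{lT}\le16^{-l}\Psi_0$ for all $l\ge0$.

\smallskip
\emph{Step 4: the iterates do not exit.} The last bound in~\eqref{eq:window} implies $\PP(\max_kD_{k\wedge\tau}\ge y\mid\mathcal F_s)\le2\Psi_s/y$, where the maximum is over the window. Integrating, $\EE_s\max_k\sqrt{D_{k\wedge\tau}}\le2\sqrt{2\Psi_s}$. Put
\[
\Xi_l=\one_{lT<\tau}\max_{lT\le k\le(l+1)T}\big(\|\theta_{k\wedge\tau}-\theta_{lT}\|+\sqrt{\Psi_k}\big).
\]
Since $\|\theta_{k\wedge\tau}-\theta_s\|\le\Delta+\sqrt{D_{k\wedge\tau}}+\sqrt{\Psi_s}$, the bounds~\eqref{eq:window} and~\eqref{eq:PsiD} give
\[
\EE\,\Xi_l\le C\,\EE\sqrt{\Psi_{lT}}\le C4^{-l}\|R_0\|_F/\alpha
\]
with an absolute constant $C$. By Markov's inequality, $\sum_l2^l\Xi_l\le\nu$ with probability at least $1-2C\|R_0\|_F/(\alpha\nu)$.

On this event $\|\theta_{k\wedge\tau}-\theta_0\|\le\nu$ for all $k$, so $\tau=\infty$. The iterates form a Cauchy sequence, and $\sqrt{\Psi_k}\le2^{-\lfloor k/T\rfloor}\nu$. Finally, $R_k=H_k(V_k-V_k^*)$ and $\|H_k\|_{op}\le2\|H_0\|_{op}$, so
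\[
\calL(\theta_k)\le2\|H_0\|_{op}^2\Psi_k\le8\nu^2\|H_0\|_{op}^2e^{-k/T}.
\]
Since $T\le2560/(\zeta\gamma\alpha^2)$, the theorem follows.\qed

\end{document}
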